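\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathsf{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\acc}{\mathsf{a}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Convergence of nonreversible Metropolis--Hastings from a single inequality: a short and self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized Metropolis--Hastings (GMH) algorithm builds nonreversible Markov chains with a prescribed invariant distribution by applying an involution after each rejection. Thin et al.\ (2020) showed that, under a positivity condition on the proposal density, these chains converge in total variation and obey the law of large numbers from every initial state. Their proof rests on the theory of Harris recurrent chains. We give a proof that needs only basic integration theory and the Markov property. The limiting distance to the target, viewed as a function of the initial state, satisfies an elementary inequality with a free parameter. Differentiating in this parameter shows that the distance vanishes almost everywhere, and the same inequality then shows that it vanishes everywhere.
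\end{abstract}

\section{Introduction}

Markov chain Monte Carlo approximates a probability distribution $\pi$ on a measurable space $(\Z,\mathcal Z)$ by running a Markov chain $(Z_n)_{n\ge0}$ whose kernel $P$ leaves $\pi$ invariant. Two guarantees are expected, whatever the initial state $Z_0=z$. The first is
\begin{equation}\label{eq:tv}
\lim_{n\to\infty}\|P^n(z,\cdot)-\pi\|_{\TV}=0 .
\end{equation}
The second is that, for each measurable $f\colon\Z\to\mathbb R$ with $\pi(|f|)<\infty$,
\begin{equation}\label{eq:lln}
\lim_{n\to\infty}n^{-1}\sum_{i=1}^n f(Z_i)=\pi(f)\qquad\text{almost surely.}
\end{equation}
For the reversible Metropolis--Hastings (MH) algorithm, simple sufficient conditions are due to \citet{tierney94} and \citet{mengersen}. \citet{thin} extended the MH rule to a class of nonreversible kernels. Their main convergence result, Theorem~6 of their paper and Theorem~\ref{thm:main} below, gives \eqref{eq:tv} and \eqref{eq:lln} for that class. This note is about its proof.

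\medskip
\textbf{Existing proofs.}
\citet{thin} verify irreducibility, aperiodicity and Harris recurrence, and call on eight results from the monograph of \citet{douc}. More direct arguments are known in related settings. \citet{asmussen} deduce positive Harris recurrence of irreducible chains with a transition density from the ergodic theorem. \citet{tsvetkov} obtain total variation convergence of MH by Hilbert space methods, which use reversibility and an initial density.

The closest work, and the simplest route we know that applies to GMH, is that of \citet{forre}. It avoids recurrence, couplings and small sets, and has four steps. One first restricts attention to laws bounded by $M\pi$. One then proves an overlap bound that is uniform over this class. Next, within an argument by contradiction, the overlap is turned into a contraction by renormalising the positive and negative parts of a difference of laws. Finally, general initial laws are reached by controlling singular masses and truncating densities.

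\medskip
\textbf{Contribution \#1: total variation convergence from one inequality.}
We let $n\to\infty$ at the outset and study the single bounded function
\begin{equation}\label{eq:D}
D(z)=\limsup_{n\to\infty}\|P^n(z,\cdot)-\pi\|_{\TV}.
\end{equation}
Invariance of $\pi$ gives inequality \eqref{eq:key} below, which forces $D=0$. Since $D$ does not depend on $n$, no estimate has to be uniform in time or over a class of laws. The restricted class, the overlap bound, the renormalisation and the truncation all become unnecessary.

Several ingredients are classical. Subtracting a small multiple of a fixed measure from the kernel is the idea of \citet{doeblin}, although here the difference need not be nonnegative. Limits of total variation distances are the basic objects of the zero--two laws \citep{ornstein,derriennic}. Our passage from almost every state to every state adapts the treatment of harmonic functions in \citet{tierney94} and \citet{thin}. We deduce \eqref{eq:lln} from the ergodic theorem, as do \citet{asmussen} and \citet{forre}. What we have not found in earlier work is inequality \eqref{eq:key} and its differentiation at $\varepsilon=0$.

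\medskip
\textbf{Contribution \#2: the same proof for general kernels.}
The gain does not come from the special form of GMH. In Section~\ref{sec:app} the same argument yields the general convergence criterion of \citet{forre}, without its joint measurability assumption. We apply it to a lifted kernel that Theorem~\ref{thm:main} does not cover.

\medskip
Notation is collected in Appendix~\ref{app:notation} and the proofs are in Appendices~\ref{app:main} and~\ref{app:ext}. A short known proof of the ergodic theorem is included, so no convergence theorem for Markov chains or stationary sequences is taken on trust.

\section{The generalized MH kernel and its convergence}\label{sec:gmh}

We work in the setting of \citet{thin}. The $\sigma$-algebra $\mathcal Z$ is countably generated, and $s$ is a measurable involution of $\Z$ that preserves $\pi$. Write $S(z,\cdot)=\delta_{s(z)}$ and $F(z,z')=(s(z'),s(z))$, so that $F$ is an involution of $\Z^2$. A sub-Markovian kernel $K$ is called \emph{$(\pi,S)$-reversible} when $F$ preserves the measure $\pi(\rmd z)K(z,\rmd z')$.

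\subsection{The acceptance rule}

Given a Markov kernel $Q$ and a measurable $\alpha\colon\Z^2\to[0,1]$, set $Q_\alpha(z,\rmd z')=\alpha(z,z')Q(z,\rmd z')$ and
\begin{equation}\label{eq:P}
P(z,\rmd z')=Q_\alpha(z,\rmd z')+b(z)\,\delta_{s(z)}(\rmd z'),\qquad b(z)=1-Q_\alpha(z,\Z).
\end{equation}
Let $\nu=\pi(\rmd z)Q(z,\rmd z')$. Let $\lambda$ be any $F$-invariant $\sigma$-finite measure dominating $\nu$, for instance $\nu+F_\#\nu$. Put $h=\rmd\nu/\rmd\lambda$ and $A=\{h>0,\ h\circ F>0\}$.

\begin{proposition}\label{prop:rule}
The following are equivalent.
\begin{itemize}
\item[(a)] $Q_\alpha$ is $(\pi,S)$-reversible.
\item[(b)] $\alpha h=(\alpha h)\circ F$ holds $\lambda$-a.e.
\item[(c)] $\alpha=0$ holds $\nu$-a.e.\ on $A^{\mathrm c}$, and $\alpha h/(h\circ F)=\alpha\circ F$ holds $\nu$-a.e.\ on $A$.
\end{itemize}
When they hold, $\pi P=\pi$.
\end{proposition}

The equivalence of (a) and (c) is Theorem~4 of \citet{thin}, which extends \citet[Theorem~2]{tierney98}. The proof in Appendix~\ref{app:rule} is a condensed form of theirs. Below we only need that (b) implies $\pi P=\pi$.

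\subsection{Convergence for proposals with densities}\label{sec:dens}

Suppose that $\pi(\rmd z)=\pi(z)\mu(\rmd z)$ and $Q(z,\rmd z')=q(z,z')\mu(\rmd z')$, where $\mu$ is $\sigma$-finite and preserved by $s$, and $q$ is jointly measurable. Let $\Z^+=\{z:\pi(z)>0\}$. The GMH acceptance probability is
\begin{equation}\label{eq:alpha}
\alpha(z,z')=
\begin{cases}
\acc\!\left(\dfrac{\pi(z')\,q(s(z'),s(z))}{\pi(z)\,q(z,z')}\right)&\text{if }\pi(z)q(z,z')>0,\\[2ex]
1&\text{otherwise,}
\end{cases}
\end{equation}
where $\acc\colon[0,\infty)\to[0,1]$ satisfies
\begin{equation}\label{eq:acc}
\acc(0)=0,\qquad \acc(t)=t\,\acc(1/t)>0\quad\text{for }t>0 .
\end{equation}
The usual choices are $\min(1,t)$ and $t/(1+t)$. Strict positivity in \eqref{eq:acc} is implicit in \citet{thin}: their proof of irreducibility uses it, and $\acc\equiv0$ would reject every move from $\Z^+$.

\begin{theorem}[\citealp{thin}, Theorem~6]\label{thm:main}
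Let $P$ be given by \eqref{eq:P} and \eqref{eq:alpha}. Assume that
\begin{itemize}
\item[(i)] $q(z,z')\,q(s(z),s(z'))>0$ for all $z\in\Z$ and $z'\in\Z^+$;
\item[(ii)] $Q(z,\Z^+)=1$ for all $z\notin\Z^+$.
\end{itemize}
Then \eqref{eq:tv} and \eqref{eq:lln} hold for every initial state $z\in\Z$.
\end{theorem}

The original statement also asks that $\pi$ not be a Dirac mass, which we do not need. The hypotheses enter the proof only through the next lemma.

\begin{lemma}\label{lem:form}
The kernel given by \eqref{eq:P} and \eqref{eq:alpha} satisfies $\pi P=\pi$. Under (i) and (ii), there is a measurable $k\colon\Z^2\to(0,\infty)$ such that, for every $z$,
\begin{equation}\label{eq:form}
P(z,\rmd z')=k(z,z')\,\pi(\rmd z')+b(z)\,\delta_{s(z)}(\rmd z') .
\end{equation}
In particular, $b(z)<1$ for every $z$.
\end{lemma}

A function of the form $P^nf-\pi(f)$ has $\pi$-mean zero. Its image under $P$ is therefore unchanged if a constant $\varepsilon$ is subtracted from $k$. For the function $D$ in \eqref{eq:D}, this leads to
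\begin{equation}\label{eq:key}
\boxed{\;D(z)\le\int|k(z,z')-\varepsilon|\,D(z')\,\pi(\rmd z')+b(z)\,D(s(z))\;}
\qquad z\in\Z,\ \varepsilon\ge0 .
\end{equation}
At $\varepsilon=0$, invariance forces equality for almost every $z$, while the right-hand side has right derivative $-\pi(D)$. Hence $\pi(D)=0$. The integral then drops out of \eqref{eq:key}, and $b<1$ gives $D=0$. The details are in Appendix~\ref{app:thm}.

\section{Extension and example}\label{sec:app}

\subsection{General kernels}

In this subsection $(\Z,\mathcal Z)$ is any measurable space and $P$ is any Markov kernel with $\pi P=\pi$. For each $z\in\Z$ and $m\ge1$, write the Lebesgue decomposition
\[
P^m(z,\rmd z')=k_{m,z}(z')\,\pi(\rmd z')+R_{m,z}(\rmd z'),\qquad R_{m,z}\perp\pi .
\]
No measurability in $z$ of the two parts is assumed.

\begin{proposition}\label{prop:general}
Suppose that the set of $z$ with $\inf_m\pi(k_{m,z}=0)=0$ is not contained in a $\pi$-null set. Then, for every $z\in\Z$,
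\[
\lim_{n\to\infty}\|P^n(z,\cdot)-\pi\|_{\TV}=2\inf_m R_{m,z}(\Z).
\]
If the right-hand side vanishes for every $z$, then \eqref{eq:lln} also holds for every initial state.
\end{proposition}

For comparison, \citet[Theorem~A]{forre} proves convergence when $\pi(k_{m,z}=0)\to0$ for $\pi$-almost every $z$, $R_{m,z}(\Z)\to0$ for every $z$, and each $k_{m,z}(z')$ is jointly measurable in $(z,z')$.

\subsection{Lifted kernels}

Let $\Z=\mathbb R^d\times\{-1,1\}$ and $s(x,v)=(x,-v)$, and let $\mu$ be the product of Lebesgue and counting measure. Take $\pi(x,v)=\pi_0(x)/2$ and
\[
q\bigl((x,v),(y,w)\bigr)=\bigl\{\rho\,\mathbf 1_{\{w=v\}}+(1-\rho)\mathbf 1_{\{w=-v\}}\bigr\}\,q_w(x,y),
\]
where the probability density $\pi_0$ and the transition densities $q_1,q_{-1}$ are everywhere positive. For $\rho\in(0,1)$, Theorem~\ref{thm:main} applies, as observed by \citet[Section~3.2]{thin}. The value $\rho=1$ corresponds to the lifting of \citet{turitsyn} and violates (i).

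\begin{example}[Direction changes only on rejection]\label{ex:lift}
Let $\rho=1$. The GMH kernel satisfies \eqref{eq:tv} and \eqref{eq:lln} for every initial state if and only if its mean rejection probability $\pi(b)$ is positive.
\end{example}

\appendix

\section{Notation and the ergodic theorem}\label{app:notation}

We write $\pi(f)=\int f\,\rmd\pi$, $Pf(z)=\int P(z,\rmd z')f(z')$ and $\pi P=\int\pi(\rmd z)P(z,\cdot)$. The image of $\nu$ under $F$ is $F_\#\nu$. For a probability measure $\xi$,
\[
\|\xi-\pi\|_{\TV}=\sup_{|f|\le1}|\xi(f)-\pi(f)|=2\sup_{B\in\mathcal Z}|\xi(B)-\pi(B)|\in[0,2].
\]
The last supremum may be restricted to any algebra generating $\mathcal Z$, since such an algebra approximates every measurable set in $(\xi+\pi)$-measure. Hence $z\mapsto\|P^n(z,\cdot)-\pi\|_{\TV}$ is measurable when $\mathcal Z$ is countably generated.

The chain is realised on $\Z^{\mathbb N}$, with shift $\theta$. Its law is $\PP_z$ when $Z_0=z$ and $\PP_\pi$ when $Z_0\sim\pi$. If $\pi P=\pi$, then $\theta$ preserves $\PP_\pi$. An event $H$ is \emph{invariant} if $\theta^{-1}H=H$.

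\begin{theorem}[Birkhoff]\label{thm:birkhoff}
Let $\theta$ preserve a probability measure $\PP$ under which every invariant event has probability $0$ or $1$. If $X$ is real-valued and integrable, then $n^{-1}\sum_{i=0}^{n-1}X\circ\theta^i\to\EE X$ almost surely.
\end{theorem}

The proof below is the standard variant of the argument of \citet{garsia}; see \citet[Section~4.1]{katok}.

\begin{proof}
Let $Y$ be real-valued and integrable with $\EE Y<0$. Put $T_n=\sum_{i=0}^{n-1}Y\circ\theta^i$ and $M_n=\max(0,T_1,\dots,T_n)$. Then
\[
M_{n+1}-M_n\circ\theta=\max(Y,-M_n\circ\theta).
\]
The left-hand side has nonnegative mean, and the right-hand side is bounded in modulus by $|Y|$. If the invariant event $\{\sup_nT_n=\infty\}$ had probability $1$, dominated convergence would give $\EE Y\ge0$. So it has probability $0$, and $\limsup_nT_n/n\le0$ almost surely. Apply this to $Y=\pm(X-\EE X)-1/j$ for $j\ge1$.
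\end{proof}

\section{Proofs of Section~\ref{sec:gmh}}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:rule}}\label{app:rule}

The measure $\pi(\rmd z)Q_\alpha(z,\rmd z')$ has $\lambda$-density $\alpha h$. Its image under $F$ has $\lambda$-density $(\alpha h)\circ F$, because $F$ is an involution preserving $\lambda$. So (a) and (b) are equivalent.

On $A$, the measures $\lambda$ and $\nu$ have the same null sets, and division by $h\circ F$ turns (b) into the second condition in (c). At each point of $A^{\mathrm c}$ one side of (b) vanishes, so (b) holds a.e.\ there exactly when both sides vanish a.e. As $F$ preserves $A^{\mathrm c}$ and $\lambda$, this amounts to $\alpha h=0$ $\lambda$-a.e.\ on $A^{\mathrm c}$, which is the first condition in (c).

Finally, under (a), every bounded measurable $f$ satisfies
\[
\pi(Q_\alpha f)=\iint\pi(\rmd z)Q_\alpha(z,\rmd z')f(s(z))=\int\pi(\rmd z)\{1-b(z)\}f(s(z)).
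\]
Adding $\int\pi(\rmd z)b(z)f(s(z))$ gives $\pi(Pf)=\pi(f\circ s)=\pi(f)$. \qed

\subsection{Proof of Lemma~\ref{lem:form}}

Take $\lambda=\mu\otimes\mu$ and $h(z,z')=\pi(z)q(z,z')$. Since $s$ preserves both $\pi$ and $\mu$, we have $\pi(s(z'))=\pi(z')$ for $\mu$-a.e.\ $z'$. Thus $\alpha h=\psi(h,h\circ F)$ $\lambda$-a.e., where $\psi(u,v)=u\,\acc(v/u)$ for $u>0$ and $\psi(0,v)=0$. The function $\psi$ is symmetric by \eqref{eq:acc}. So condition (b) holds, and $\pi P=\pi$.

Let $z\in\Z^+$. If $z'\in\Z^+$, then (i), applied to $(z,z')$ and to $(z',z)$, shows that all four factors of the ratio in \eqref{eq:alpha} are positive. Hence $\alpha(z,z')q(z,z')>0$. If $z'\notin\Z^+$, then either $q(z,z')=0$ or $\alpha(z,z')=\acc(0)=0$.

Let $z\notin\Z^+$. Then $Q_\alpha(z,\cdot)=Q(z,\cdot)$, which has positive density on $\Z^+$ by (i) and no mass elsewhere by (ii).

In both cases \eqref{eq:form} holds with $k(z,z')=\alpha(z,z')q(z,z')/\pi(z')$ for $z'\in\Z^+$ and $k(z,z')=1$ otherwise. \qed

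\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\paragraph{The inequality.}
Let $D_n(z)=\|P^n(z,\cdot)-\pi\|_{\TV}$, so that $D=\limsup_nD_n$ is measurable with values in $[0,2]$. For measurable $f$ with $|f|\le1$, the function $g=P^nf-\pi(f)$ satisfies $\pi(g)=0$ and $|g|\le D_n$. By \eqref{eq:form}, for any $\varepsilon\ge0$,
\[
P^{n+1}f(z)-\pi(f)=Pg(z)-\varepsilon\pi(g)=\int\{k(z,z')-\varepsilon\}\,g(z')\,\pi(\rmd z')+b(z)\,g(s(z)).
\]
Bounding $|g|$ by $D_n$ and taking the supremum over $f$ gives
\[
D_{n+1}(z)\le\int|k(z,z')-\varepsilon|\,D_n(z')\,\pi(\rmd z')+b(z)\,D_n(s(z)).
\]
The integrand is at most $2\{k(z,\cdot)+\varepsilon\}$, which is $\pi$-integrable. Fatou's lemma for the upper limit therefore yields \eqref{eq:key}.

\paragraph{Proof of \eqref{eq:tv}.}
For $\varepsilon=0$, \eqref{eq:key} reads $D\le PD$. Since $\pi(PD)=\pi(D)$, there is a point $z_*$ with $D(z_*)=PD(z_*)$. Subtract this equality from \eqref{eq:key} at $z_*$ and divide by $\varepsilon>0$:
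\begin{equation}\label{eq:quot}
0\le\int\frac{|k(z_*,z')-\varepsilon|-k(z_*,z')}{\varepsilon}\,D(z')\,\pi(\rmd z').
\end{equation}
The fraction lies in $[-1,1]$ and equals $-1$ as soon as $\varepsilon\le k(z_*,z')$. Since $k>0$, dominated convergence as $\varepsilon\downarrow0$ gives $0\le-\pi(D)$. So $D=0$ $\pi$-a.e., and the integral in \eqref{eq:key} vanishes for every $z$. Applying \eqref{eq:key} at $z$ and then at $s(z)$, we get
\[
D(z)\le b(z)\,D(s(z))\le b(z)\,b(s(z))\,D(z).
\]
As $b<1$, it follows that $D(z)=0$ for every $z$.

\paragraph{Proof of \eqref{eq:lln}.}
Let $H$ be an invariant event and $u(z)=\PP_z(H)$. The Markov property gives $u=P^nu$ for all $n$. By \eqref{eq:tv}, $u$ is therefore identically equal to $\pi(u)=\PP_\pi(H)$. For $B\in\sigma(Z_0,\dots,Z_n)$, the Markov property also gives
\[
\PP_\pi(B\cap H)=\EE_\pi[\mathbf 1_B\,u(Z_n)]=\PP_\pi(B)\,\PP_\pi(H).
\]
These events $B$ form a generating algebra, so the identity extends to $B=H$, and $\PP_\pi(H)\in\{0,1\}$. Theorem~\ref{thm:birkhoff} with $X=f(Z_1)$ now shows that the invariant event $H_f=\{n^{-1}\sum_{i=1}^nf(Z_i)\to\pi(f)\}$ has $\PP_\pi$-probability $1$. Hence $\PP_z(H_f)=\PP_\pi(H_f)=1$ for every $z$. \qed

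\section{Proofs of Section~\ref{sec:app}}\label{app:ext}

\subsection{Proof of Proposition~\ref{prop:general}}

Fix $z_0\in\Z$. Choose a countable family $\mathcal F$ of measurable functions, bounded by $1$ in modulus, such that
\[
D_n(z):=\sup_{f\in\mathcal F}|P^nf(z)-\pi(f)|
\]
satisfies $D_n(z_0)=\|P^n(z_0,\cdot)-\pi\|_{\TV}$ for all $n$. The functions $D_n$ and $D=\limsup_nD_n$ are measurable, with values in $[0,2]$. The first paragraph of Appendix~\ref{app:thm}, applied to $P^{n+m}f-\pi(f)=P^mg-\varepsilon\pi(g)$ with $f\in\mathcal F$, gives
\begin{equation}\label{eq:keym}
D(z)\le\int|k_{m,z}-\varepsilon|\,D\,\rmd\pi+R_{m,z}(D),\qquad z\in\Z,\ m\ge1,\ \varepsilon\ge0.
\end{equation}
In particular $D\le P^mD$. By invariance, equality holds for all $m$ outside a single $\pi$-null set. By assumption, there is $z_*$ outside this set with $\inf_m\pi(k_{m,z_*}=0)=0$. Then \eqref{eq:quot} holds with $k_{m,z_*}$ in place of $k(z_*,\cdot)$. The fraction now tends to $-1$ where $k_{m,z_*}>0$ and equals $1$ elsewhere, so
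\[
\pi(D)\le2\int_{\{k_{m,z_*}=0\}}D\,\rmd\pi\le4\,\pi(k_{m,z_*}=0)\qquad\text{for all }m.
\]
Thus $\pi(D)=0$, and \eqref{eq:keym} gives $D(z_0)\le2\inf_mR_{m,z_0}(\Z)$. Conversely, testing on a $\pi$-null set that carries $R_{n,z_0}$ shows that $D_n(z_0)\ge2R_{n,z_0}(\Z)$ for all $n\ge1$. This proves the formula.

The last paragraph of Appendix~\ref{app:thm} uses only invariance and \eqref{eq:tv}, so it proves the final assertion. \qed

\subsection{Proof of Example~\ref{ex:lift}}

We have $\pi P=\pi$ by Lemma~\ref{lem:form}. Let $\Z_v=\mathbb R^d\times\{v\}$. For $z\in\Z_v$, \eqref{eq:alpha} shows that $Q_\alpha(z,\cdot)$ is equivalent to the restriction of $\pi$ to $\Z_v$. In particular $b<1$. By invariance, $\xi\ll\pi$ implies $\xi P\ll\pi$. Only the path with $m$ successive rejections can therefore contribute to $R_{m,z}$, and
\[
R_{m,z}(\Z)\le\max\{b(z),b(s(z))\}^m\longrightarrow0 .
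\]

Suppose that $\pi(b)>0$. Choose $v$ such that $\{b>0\}\cap\Z_v$ has positive $\pi$-measure, and let $z\in\Z_v$. For $B\in\mathcal Z$,
\[
P^3(z,B)\ge Q_\alpha^3(z,B)+\int Q_\alpha(z,\rmd z')\,b(z')\,Q_\alpha(s(z'),B).
\]
The first term is positive if $\pi(B\cap\Z_v)>0$, and the second is positive if $\pi(B\cap\Z_{-v})>0$. Hence $\pi\ll P^3(z,\cdot)$, so $\pi(k_{3,z}=0)=0$ for all $z\in\Z_v$. Since $\pi(\Z_v)=1/2$, Proposition~\ref{prop:general} gives \eqref{eq:tv} and \eqref{eq:lln} for every initial state.

If $\pi(b)=0$, the stationary chain almost surely never changes direction. Then \eqref{eq:tv} fails for $\pi$-almost every initial state. \qed

\end{document}
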